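\documentclass[reqno,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Worst-case Coverage of Likelihood Ratio Confidence Sets for Change-points in Linear and Non-linear Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the confidence set formed by all change-point positions whose log-likelihood is within $x$ of the maximum. For independent observations its error probability is at most $2e^{-x}-e^{-2x}$, whatever the two distributions. We consider time series in which both regimes are known, the first is stationary, and the recursion continues through the change. Over all Gaussian linear models, of any order and dimension and with any size of change, the largest error probability is $(8+o(1))xe^{-x}$ as $x\to\infty$, and AR(1) models are asymptotically least favourable. The smallest critical value that guarantees coverage $1-\alpha$ is therefore $\log(1/\alpha)+\log\log(1/\alpha)+\log 8+o(1)$ as $\alpha\to0$. At every confidence level, the classical critical value undercovers for some AR(1) model. A finite universal critical value also exists for scalar linear models with a fixed regular innovation density, but none exists for threshold autoregressions. For fixed stable Gaussian vector autoregressions, the same error probabilities arise in the limit with estimated parameters and multiple change-points.
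\end{abstract}

\section{Introduction}

Confidence statements for the position of a change-point have been studied for more than fifty years. \cite{hinkley} showed that, for independent observations, the error of the maximum likelihood estimator behaves like the maximizer of a double-sided random walk. \cite{yao} approximated this maximizer by a Brownian functional when the change is small. \cite{ling} extended both results to linear and non-linear time series. \cite{ng17} combined this theory with a likelihood ratio scan to attach an interval to each of several change-points. Because the law of the walk depends on the model and has no closed form, they use the Brownian approximation. In their simulations, nominal $90\%$ intervals have coverage between $71\%$ and $86\%$.

For independent observations the difficulty can be avoided. One keeps every position whose log-likelihood is within $x$ of the maximum; see \cite{worsley} and \cite{siegmund}. With known distributions, the Brownian critical value
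\begin{equation}\label{classical}
c_\alpha^0=-\log\big(1-\sqrt{1-\alpha}\big)
\end{equation}
then gives coverage at least $1-\alpha$, for every pair of distributions and every size of change. \cite{hansen} proved the corresponding conservativeness for threshold regression with independent Gaussian errors. \cite{eo} developed likelihood ratio sets for systems of time series regressions, justified them for shrinking breaks, and found good coverage in simulations. To our knowledge, it has not been determined whether \eqref{classical}, or any other model-free critical value, is valid for changes of fixed size in dependent data.

Other approaches do not address this question. The bootstrap of \cite{ng22} calibrates each model separately. The intervals of \cite{luo} allow temporal dependence and are valid for vanishing changes. The conformal sets of \cite{hore} require exchangeable segments. The undercoverage found by \cite{elliott} concerns breaks that are hard to detect, whereas the undercoverage found below persists with known parameters and unlimited data.

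In this paper, we determine the worst-case error probability over all Gaussian linear models with a stationary first regime. It is $(8+o(1))xe^{-x}$ as $x\to\infty$, in place of $(2+o(1))e^{-x}$. The supremum covers all orders, dimensions, exogenous regressors and sizes of change, and scalar AR(1) models attain it asymptotically. Thus dependence invalidates \eqref{classical}, but only by an iterated logarithm in the critical value. We also show that \eqref{classical} fails at every level, obtain a weaker bound without stationarity, and show that a universal critical value exists for regular non-Gaussian scalar linear models but not for threshold models.

The part of the walk to the left of the change-point has the same maximum as a stationary CUSUM statistic, or a queue workload. For a fixed model, logarithmic tail asymptotics of such quantities are given by \cite{glynn}. \cite{lai} controls false alarms for dependent data by limiting the number of starting points in the CUSUM. Neither gives a bound on the unrestricted maximum that is uniform over models. Our lower bound uses the last-idle-time decomposition of \cite{benes}. The constant $8$ comes from a matrix version of Agmon's inequality $g(0)^2\le2\|g\|_2\|g'\|_2$ on the half-line.

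Section \ref{sec:set} describes the setting, and Section \ref{sec:main} states the results. Section \ref{sec:ex} presents the unfavourable models. Section \ref{sec:con} concludes, and Section \ref{sec:proof} contains the proofs.

\section{Basic settings and assumptions}\label{sec:set}

Let $X_t\in\mathbb{R}^d$. Let $\F_t$ be generated by the observations up to time $t$ and by the whole path of the exogenous regressors, if there are any. A \emph{pair of models} consists of two positive conditional densities for $X_t$ given $\F_{t-1}$. Denote their logarithms at $X_t$ by $l_{1,t}$ and $l_{2,t}$, and put
\[
\xi_t=l_{2,t}-l_{1,t},\qquad S_{s,t}=\sum_{u=s+1}^t\xi_u .
\]
Under $\PP$, model 1 holds at all times. Under $\PP_\tau$, model 1 holds up to time $\tau$ and model 2 afterwards, so that $d\PP_\tau/d\PP=e^{S_{\tau,t}}$ on $\F_t$ for $t\ge\tau$. The expectations are $\E$ and $\E_\tau$. The recursion thus continues through the change, as in the autoregressive examples of \cite{ng17}.

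\begin{assumption}\label{a:stat}
Under $\PP$, the observations and regressors are jointly strictly stationary, and each conditional density is a time-invariant function of them.
\end{assumption}

No stability is required of model 2.

\subsection{Likelihood ratio confidence sets}

Given the pre-sample values, the log-likelihood of a change at $k$ is $L(k)=\sum_{t=1}^kl_{1,t}+\sum_{t=k+1}^nl_{2,t}$. The confidence set with critical value $x>0$ is
\[
CS(x)=\Big\{k:\ \max_{0\le j\le n}L(j)-L(k)\le x\Big\}.
\]
If the true change-point is moved to time $0$, the log-likelihood ratios form the double-sided random walk
\[
W_k=\begin{cases}-S_{0,k},&k\ge0,\\ S_{k,0},&k<0.\end{cases}
\]
Define the \emph{error probability} of the pair by
\[
\pi(x)=\PP_0\Big(\sup_{k\in\mathbb{Z}}W_k>x\Big).
\]
Under Assumption \ref{a:stat}, $\PP_\tau(\tau\notin CS(x))\le\pi(x)$ for all $n$ and $\tau$, and the left side tends to $\pi(x)$ as $\min(\tau,n-\tau)\to\infty$. The \emph{universal critical value} of a class $\mathcal C$ of pairs is
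\[
c_\alpha(\mathcal C)=\inf\Big\{x:\ \sup_{\mathcal C}\pi(x)\le\alpha\Big\}.
\]

For $k\ge0$, $e^{W_k}$ is a positive martingale under $\PP_0$. With $U_t=\sup_{s\le t}S_{s,t}$, Ville's inequality gives
\begin{equation}\label{reduce}
\PP(U_0>x)\le\pi(x)\le\PP(U_0>x)+e^{-x}.
\end{equation}
For independent observations, $e^{W_{-k}}$ is also a martingale and the two sides are independent. Then $\pi(x)\le1-(1-e^{-x})^2$, which yields \eqref{classical}. For dependent observations the left side need not be a martingale, and the tail of $U_0$ is the main problem.

\section{Universal critical values}\label{sec:main}

\subsection{Gaussian linear models}

\begin{assumption}\label{a:gauss}
For $i=1,2$, model $i$ is
\begin{equation}\label{linear}
X_t=b_{i,t}+\sum_{j\ge1}\Phi_{i,j}X_{t-j}+\Omega_i^{1/2}\epsilon_t ,
\end{equation}
where $\epsilon_t\sim N(0,I_d)$ is independent of $\F_{t-1}$ and $b_{i,t}$ is a constant or a function of the regressors. The matrices $\Phi_{i,j}$ and $\Omega_i$ are non-random, $\Omega_i$ is positive definite, and the series converges absolutely $\PP$-a.s.
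\end{assumption}

Let $\mathcal G$ be the class of all pairs, in all dimensions, that satisfy Assumptions \ref{a:stat} and \ref{a:gauss}. It contains the stationary invertible vector ARMA models in their autoregressive form, and any of the parameters may change. Theorem \ref{t:main} is our main result.

\begin{theorem}\label{t:main}
As $x\to\infty$,
\[
\sup_{\mathcal G}\pi(x)=(8+o(1))\,xe^{-x}.
\]
The same holds if the supremum is restricted to pairs of stable scalar AR(1) models with intercepts and unit innovation variance. Consequently, as $\alpha\to0$,
\[
c_\alpha(\mathcal G)=\log\frac1\alpha+\log\log\frac1\alpha+\log8+o(1),\qquad
\sup_{\mathcal G}\pi(c^0_\alpha)=(4+o(1))\,\alpha\log\frac1\alpha .
\]
\end{theorem}

An informal explanation is as follows. Let $I_1$ and $I_2$ be the Kullback--Leibler information per observation under the two regimes. When the steps are small, the CUSUM $U_t$ makes fresh starts at rate $I_1$. A start reaches level $x$ with probability about $e^{-x}$, by imitating model 2, and then spends a time of about $1/I_2$ there. This suggests a tail $(I_1/I_2)e^{-x}$. The ratio $I_1/I_2$ can be arbitrarily large. In a linear model, however, the information rate cannot fall from $I_1$ to $I_2$ before the walk has climbed by about $I_1/(8I_2)$. Only ratios up to $8x$ therefore take effect at level $x$.

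Theorem \ref{t:main} concerns small $\alpha$. The next theorem shows that the classical critical value also fails at the conventional levels.

\begin{theorem}\label{t:level}
For every $\alpha\in(0,1)$ there is a pair of stable, zero-mean, scalar Gaussian AR(1) models with $\pi(c_\alpha^0)>\alpha$.
\end{theorem}

A slightly weaker upper bound needs no stationarity. It allows unit roots, explosive roots and trending regressors.

\begin{theorem}\label{t:nonstat}
There is an absolute constant $C$ such that, under Assumption \ref{a:gauss} for $t\ge1$ with arbitrary initial values,
\[
\PP_\tau(\tau\notin CS(x))\le C(1+x)^2e^{-x}\qquad\text{for all }n,\ \tau\text{ and }x>0 .
\]
\end{theorem}

\subsection{Non-Gaussian and non-linear models}

Let $h_t=1-\E(e^{\xi_t/2}\mid\F_{t-1})$ be the squared Hellinger distance between the two conditional densities.

Call a density $g$ \emph{regular} if it is positive and continuously differentiable, has mean zero and variance one, and satisfies $\int(1+u^2)g'(u)^2/g(u)\,du<\infty$. Let $\mathcal L(g)$ be the class of scalar pairs \eqref{linear} with $\epsilon_t\sim g$, constant intercepts and $\sum_j|\Phi_{i,j}|<\infty$, in which $X_t$ is, under $\PP$, a constant plus a causal moving average of the $\epsilon_t$ with square-summable coefficients.

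\begin{theorem}\label{t:general}
\begin{itemize}
\item[(a)] Every pair satisfying Assumption \ref{a:stat} obeys $\E(h_1;\,U_0>x)\le16e^{-x}\E h_1$. If $\E h_1>0$, then for every $u>0$,
\[
\pi(x)\le\PP(h_1\le u\,\E h_1)+(1+16/u)e^{-x}.
\]
\item[(b)] For regular $g$, $\sup_{\mathcal L(g)}\pi(x)\le C_ge^{-x/4}$. In particular, $c_\alpha(\mathcal L(g))<\infty$.
\item[(c)] Over pairs of stationary two-regime threshold autoregressions of order one with $N(0,1)$ innovations, $\sup\pi(x)=1$ for every $x$.
\end{itemize}
\end{theorem}

By part (a), a class can lack a universal critical value only if its processes can spend a substantial fraction of time in states that carry far less than the average information about the change.

\subsection{Estimated parameters and multiple change-points}

Suppose that the data start from fixed initial values and follow $m_0+1$ fixed stable Gaussian VAR($p$) models with intercepts, consecutive models being distinct. The change-points are $\tau_1<\dots<\tau_{m_0}$, with $\tau_0=0$ and $\tau_{m_0+1}=n$, and all segment lengths tend to infinity. Let $E_j$ be a possibly random interval, such as the extended local window of \cite{ng17}. Let $\widehat{CS}_j(x)$ be the likelihood ratio set on $E_j$, computed with estimates substituted for the parameters of segments $j$ and $j+1$.

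\begin{theorem}\label{t:est}
Suppose that the parameter estimates are consistent, that $E_j\subset(\tau_{j-1},\tau_{j+1})$ with probability tending to one, and that $\tau_j-\min E_j$ and $\max E_j-\tau_j$ tend to infinity in probability. Then, for every $x>0$, the probability that $\tau_j\notin\widehat{CS}_j(x)$ tends to the error probability $\pi(x)$ of the $j$-th pair of models.
\end{theorem}

Hence any $x>c_{\alpha/m_0}(\mathcal G)$ gives simultaneous asymptotic coverage of at least $1-\alpha$. The undercoverage in Theorems \ref{t:main} and \ref{t:level} also persists when the parameters are estimated.

\section{Unfavourable models}\label{sec:ex}

The lower bounds come from Models (A) to (C) below, in which the $\epsilon_t$ are i.i.d.\ $N(0,1)$.

\medskip\noindent\textit{(A). A fall in level and persistence}
\[
X_t=\begin{cases}b_1\mu+(1-b_1)X_{t-1}+\epsilon_t,&t\le\tau,\\ (1-b)X_{t-1}+\epsilon_t,&t>\tau.\end{cases}
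\]
Here $b=x^{-2}$, $b_1=x^{-11/4}$ and $\mu^2=4(1-\eta)x^3$, for a fixed $\eta\in(0,1)$. The error probability is at least $(8(1-\eta)-o(1))xe^{-x}$.

\medskip\noindent\textit{(B). A fall in persistence with a change in variance}
\[
X_t=\begin{cases}(1-\Delta)X_{t-1}+\sqrt\Delta\,\epsilon_t,&t\le\tau,\\ (1-(1+\delta)\Delta)X_{t-1}+\sqrt\Delta\,\big(1+\delta\sqrt{\Delta/2}\big)\epsilon_t,&t>\tau.\end{cases}
\]
Any given level is violated when first $\delta>0$ and then $\Delta>0$ is chosen small enough.

\medskip\noindent\textit{(C). A threshold model with a change in one regime}
\[
X_t=\theta_t\ind\{X_{t-1}\le r\}+r'\ind\{X_{t-1}>r\}+\epsilon_t,\qquad\theta_t=\theta\,\ind\{t>\tau\},\quad\theta>0 .
\]
We show in Section \ref{sec:proof} that
\begin{equation}\label{tar}
\pi(x)\ge\frac{\PP(\epsilon_1>r)}{\PP(\epsilon_1>r)+\PP(\epsilon_1>r'-r)}\qquad\text{if }x\le\theta r-\theta^2/2 .
\end{equation}
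For example, $c^0_{0.05}\approx3.68$. With $\theta=r=3$ and $r'=7$, the nominal $95\%$ set has limiting coverage below $3\%$.

\section{Conclusion}\label{sec:con}

The model-free guarantee of likelihood ratio sets under independence does not carry over to time series. For stationary Gaussian linear models it is restored by raising the critical value from $\log(2/\alpha)+o(1)$ to $\log\{8\alpha^{-1}\log(1/\alpha)\}+o(1)$, and no smaller correction suffices. For threshold models no fixed critical value suffices, so the set must be calibrated to the model or to the data.

The results assume a correctly specified likelihood, and Theorem \ref{t:est} is pointwise in the parameters. We have not computed $c_\alpha(\mathcal G)$ at any fixed level, and its expansion should not be read as a numerical recommendation at $\alpha=0.05$. The sharp rate for non-Gaussian linear models, and the existence of a universal critical value for GARCH models, are not settled here.

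\section{Proofs}\label{sec:proof}

We begin with notation and seven lemmas. They use Assumption \ref{a:gauss} but not stationarity. In them, $n$ denotes a block length, $\|\cdot\|$ is the Frobenius norm, and constants depend only on their subscripts. In particular, constants do not depend on the models or on $d$. Put
\[
f(u)=e^{-u}\ind\{u>0\},\qquad\psi(u)=\min(1,e^{-u/2}),
\]
so that $f\le\psi$ and $\psi$ is non-increasing.

Take $\Omega_i^{1/2}$ to be the lower triangular Cholesky factor. Let $y_t$ and $e_t$ be the standardized residuals of models 1 and 2, and put $m_t=y_t-e_t$. Stacking them over the times $(s,t]$ gives
\begin{equation}\label{stack}
y=G_{t-s}e+v,\qquad S_{s,t}=\tfrac12|y|^2-\tfrac12|e|^2-\log\det G_{t-s}.
\end{equation}
Here $v$ is $\F_s$-measurable. The matrix $G_n$ is the leading $nd\times nd$ section of a non-random block Toeplitz matrix that is lower triangular with positive diagonal. Given $\F_s$, $y$ is standard normal under $\PP$, and $e$ is standard normal under $\PP_s$. On $(0,n]$ we have
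\[
m=a+N_ny,\qquad N_n=I-G_n^{-1},
\]
where $a$ is $\F_0$-measurable. We write $a_{(s,t]}$ for the vector $a$ with all entries outside the times $(s,t]$ set to zero.

If $\lambda_j$ are the singular values of $G_n$, define, for $0<\gamma\le1/2$,
\[
D_\gamma(n)=\frac1{2\gamma}\sum_j\big\{\log(1-\gamma+\gamma\lambda_j^2)-\gamma\log\lambda_j^2\big\}\ge0 .
\]

\begin{lem}\label{l:basic}
(a) $\E_s(e^{-\gamma S_{s,s+n}}\mid\F_s)\le e^{-\gamma D_\gamma(n)}$. Moreover, $D_\gamma(n)$ is superadditive in $n$ and non-increasing in $\gamma$.

(b) If $D_{1/2}(n)\le K$, then $\|G_n-I\|^2+\|N_n\|^2\le C_KD_{1/2}(n)$ and $D_\gamma(n)\ge\frac12\|G_n-I\|^2-C_K\gamma$.
\end{lem}

If $G_n=I$ for every $n$, the $\xi_t$ in any window are conditionally independent given the past of that window. Ville's inequality in reversed time then gives $\PP(U_t>x)\le e^{-x}$, so we exclude this case. By superadditivity,
\[
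n_K=\max\{n\ge0:D_{1/2}(n)\le K\}
\]
is then finite. Fix an absolute $\kappa\in(0,1]$ such that $D_{1/2}(n)\le\kappa$ implies $\|G_n-I\|,\|N_n\|\le0.01$, and put $T=n_\kappa$. Then
\begin{equation}\label{scales}
D_{1/2}(j(T+1))\ge j\kappa,\qquad T\le n_K\le C_K(T+1)\quad(K\ge\kappa).
\end{equation}

\emph{Cells.} Let $n\le n_K$ and $A\ge1$, and condition on $\F_0$. We split the block of starting points $\{0,\dots,n\}$ into cells $\{s_i^-,\dots,s_i\}$, $i=0,1,\dots$, from right to left. Put $s_0=n$. Let $s_i^-$ be the least $s\in[0,s_i]$ such that $|a_{(s,s_i]}|^2\le A$ and the rows of $N_n$ for the times $(s,s_i]$ have Frobenius norm at most $0.01$. If $s_i^->0$, continue with $s_{i+1}=s_i^--1$. Define
\[
M_i=\max_{s_i^-\le s\le s_i}S_{s,s_i}\ge0,\qquad q_i=|G_na_{(s_i,n]}|^2,\qquad Y_t=\max_{0\le s\le n}S_{s,t}\quad(t\ge n).
\]
Since $Y_t=\max_i(M_i+S_{s_i,t})$, a union bound and a change of measure give
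\begin{equation}\label{union}
e^x\PP(Y_t>x)\le\sum_i\E_{s_i}\big[e^{M_i}f(S_{s_i,t}+M_i-x)\big].
\end{equation}

\begin{lem}\label{l:cell}
We have $\E e^{M_i}\le A/2+4\sqrt A$ and $\E e^{2M_i}\le C_A$. For every $\eta>0$ there is $\gamma=\gamma(K,\eta)>0$ such that, for all real $u$,
\[
\E_{s_i}\big[e^{M_i}\psi(S_{s_i,n}-u)\big]\le C_A\min\big\{1,e^{\gamma[u-q_i/(2+\eta)]}\big\}.
\]
\end{lem}

The next lemma is the matrix version of Agmon's inequality.

\begin{lem}\label{l:count}
For $u>0$, $\#\{i:q_i\le u\}\le(2+4\|G_n-I\|^2)\,u/A+C_K$.
\end{lem}

Call a block \emph{short} if $n\le T$. For short blocks we always take $A=1$. Then $|a_{(s_{i+1},s_i]}|^2>1$ for all $i$, so $q_i\ge i/2$. Thus, for an absolute $\gamma_0>0$,
\begin{equation}\label{short}
\E_{s_i}\big[e^{M_i}\psi(S_{s_i,n}-u)\big]\le C\min\big\{1,e^{\gamma_0(u-i/6)}\big\}.
\end{equation}

\begin{lem}\label{l:occ}
Let $z$ be $\F_s$-measurable. Then $\psi(S_{s,t}-z)$, $t\ge s$, is a $\PP_s$-supermartingale, and for $t_0\ge s$,
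\[
\sum_{t\ge t_0}\E_s[f(S_{s,t}-z)\mid\F_s]\le C(T+1)\,\E_s[\psi(S_{s,t_0}-z)\mid\F_s].
\]
\end{lem}

For $x\ge2$, put
\[
L=\lceil x^{1/20}\rceil,\qquad R=\lceil x^{1/60}\rceil,\qquad k=L(T+1).
\]
Call a singular value \emph{small} if it is at most $1/2$. Many small singular values make the law of the walk smooth, and this gives a sharp renewal bound (Lemma \ref{l:renew}). If there are few, the error probability is of smaller order (Lemma \ref{l:few}).

\begin{lem}\label{l:renew}
Fix $K\ge1$ and $\eta>0$. Put $n=n_K$ and $D^*=\max(K,\frac12\|G_n-I\|^2)$. Suppose that $x\ge x_0(K,\eta)$ and that $G_k$ has at least $R$ small singular values. Then, for every $\F_s$-measurable $z\le x$,
\[
\sum_{t\ge s+k}\E_s[f(S_{s,t}-z)\mid\F_s]\le(1+\eta)(n+1)/D^* .
\]
\end{lem}

\begin{lem}\label{l:one}
For a short block and every $t\ge n$, $e^x\PP(Y_t>x)\le Cx^{16/17}$.
\end{lem}

\begin{lem}\label{l:few}
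If $G_k$ has fewer than $R$ small singular values, then
\[
\frac{e^x}{k}\sum_{t\ge k}\PP\Big(\max_{0\le s<k}S_{s,t}>x\Big)\le Cx^{59/60}.
\]
\end{lem}

\begin{proof}[\bf Proof of Theorem \ref{t:main}]
By \eqref{reduce}, it suffices to study $\PP(U_0>x)$.

\emph{Upper bound.} The most recent $2k$ starting points form $2L$ short blocks. By Lemma \ref{l:one},
\begin{equation}\label{recent}
e^x\PP\Big(\max_{0\le j<2k}S_{-j,0}>x\Big)\le CLx^{16/17}=o(x).
\end{equation}
Let $n\le k$. As $t\ge2k$ runs through one residue class modulo $n+1$, the intervals $[t-n,t]$ cover all lags $j\ge2k$. Apply a union bound and stationarity, and average over the residue classes. This gives
\begin{equation}\label{tile}
e^x\PP\Big(\sup_{j\ge2k}S_{-j,0}>x\Big)\le\frac{e^x}{n+1}\sum_{t\ge2k}\PP\Big(\max_{0\le s\le n}S_{s,t}>x\Big).
\end{equation}
If $G_k$ has fewer than $R$ small singular values, take $n=k-1$. Lemma \ref{l:few} shows that \eqref{tile} is $o(x)$.

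Otherwise, fix $K,A\ge1$ and $\eta>0$, and take $n=n_K$. By \eqref{scales}, $n\le k$ for large $x$. Condition on $\F_0$ and insert \eqref{union} into \eqref{tile}. By Lemmas \ref{l:occ} and \ref{l:cell}, cell $i$ contributes at most $C_Ae^{\gamma[x-q_i/(2+\eta)]}$. By Lemma \ref{l:count}, the sum of these terms over the cells with $q_i>(2+2\eta)x$ is at most $C_{K,A,\eta}$. For the remaining cells, use Lemma \ref{l:renew} with $z=x-M_i$. By Lemmas \ref{l:cell} and \ref{l:count}, they contribute at most
\[
\Big\{(2+4\|G_n-I\|^2)\frac{(2+2\eta)x}{A}+C_K\Big\}\Big(\frac A2+4\sqrt A\Big)\frac{1+\eta}{D^*}
\le\Big(8+\frac2K\Big)\Big(1+\frac8{\sqrt A}\Big)(1+\eta)^2x+C_{K,A,\eta}.
\]
All these bounds are uniform over $\mathcal G$. Add \eqref{recent} and let $x\to\infty$. Then let $K,A\to\infty$ and $\eta\to0$.

\emph{Lower bound.} Consider Model (A), for which $m_t=-(b-b_1)X_{t-1}-b_1\mu$ and $\xi_t=m_ty_t-m_t^2/2$. Under $\PP$, $U_t$ is finite and stationary, and
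\[
U_t=U_{t-1}+\xi_t+r_t,\qquad r_t=\max(0,-U_{t-1}-\xi_t)\le|\xi_t| .
\]
An integrable increment of a stationary sequence has mean zero. Hence
\[
\E r_0=\tfrac12\E m_0^2\ge\tfrac12b^2\mu^2=2(1-\eta)/x .
\]
The sequence $U_s+S_{s,0}$, $s\le0$, is non-decreasing with increments $r_s$, and it equals $S_{s,0}$ when $r_s>0$. So the events $\{x<S_{s,0}\le x+r_s\}$ are disjoint, and each implies $U_0>x$. Let $\varphi_t$ be the density of $S_{0,t}$ under $\PP_0$ given $\F_0$. Stationarity and a change of measure give
\begin{equation}\label{benes}
e^x\PP(U_0>x)\ge\E\int_0^{r_0}e^{-u}\sum_{t\ge1}\varphi_t(x+u)\,du .
\end{equation}
In every $L^p$, $\xi_0=O(x^{-1/2})$ and $X_0/\mu-1=O(x^{-1/8})$. The event
\[
\mathcal E=\{r_0\le x^{-1/4},\ |X_0/\mu-1|\le x^{-1/16}\}
\]
therefore satisfies $\E(r_0;\mathcal E^c)=o(1/x)$. We shall show that, uniformly on $\mathcal E$ and for $z\in[x,x+1]$,
\begin{equation}\label{llt}
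\sum_t\varphi_t(z)\ge(4-o(1))/b=(4-o(1))x^2 .
\end{equation}
Then \eqref{benes} is at least $(8(1-\eta)-o(1))x$, and $\eta$ is arbitrary.

Work under $\PP_0$ given $\F_0$. We have $m=v+(G-I)e$, where $G$ has unit diagonal and
\[
v_t=-(b-b_1)(1-b)^{t-1}X_0-b_1\mu,\qquad G_{ij}=-(b-b_1)(1-b)^{i-j-1}\quad(i>j).
\]
Note that $(b_1\mu)^2=o(b)$ and $\|G-I\|_{op}\le1$. For $t=O(x/b)$, the mean of $S_{0,t}$ is
\[
\tfrac12\sum_{u\le t}\E_0m_u^2=(1-\eta)x+bt/4+o(x).
\]
Its increments are $(1+o(1))b/4$ once $t\ge\sqrt x/b$. The mean thus crosses $z$ at a time $t_*\sim4\eta x/b$.

Let $\sigma_t^2$ be the variance of $S_{0,t}$. Since $S_{t,t'}=\sum_{t<u\le t'}(m_ue_u+m_u^2/2)$ and $\|G-I\|_{op}\le1$, the variance of $S_{t,t'}$ is at most $C\sum_{t<u\le t'}\E_0m_u^2$. For $|t-t_*|=O(\sqrt x/b)$, it follows that $\sigma_t^2\le Cx$ and $|\sigma_t-\sigma_{t_*}|=O(x^{1/4})$. For $i>j$,
\[
(G^\top G)_{ij}=G_{ij}\Big\{1+\sum_{u>i}(1-b)^{u-i}G_{ui}\Big\},
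\]
and the factor in braces is at least $1/2$. Hence $\|G_t^\top G_t-I\|^2\ge\frac12\|G_t-I\|^2\ge c_\eta x$ for these $t$.

Diagonalizing \eqref{stack}, the centred $S_{0,t}$ equals $\sum_j\{\frac12\rho_j(Z_j^2-1)+g_jZ_j\}$. Here the $Z_j$ are independent standard normal, $|\rho_j|\le3$ and $\sum_j\rho_j^2\ge c_\eta x$. So $\sigma_t^2$ has exact order $x$. Each higher cumulant is $O(\sigma_t^2)$, so the standardized variable is asymptotically normal. For large $x$, its characteristic function at $u$ is bounded by
\[
\prod_j(1+\rho_j^2u^2/\sigma_t^2)^{-1/4}\le(1+9u^2/\sigma_t^2)^{-c_\eta x/36}\le(1+c'_\eta u^2)^{-1}.
\]
By Fourier inversion, its density converges uniformly to the standard normal density. Sum over $|t-t_*|\le J\sigma_{t_*}/b$ as a Riemann sum, and let $J\to\infty$. This proves \eqref{llt}.

The statements about $c_\alpha(\mathcal G)$ and $c^0_\alpha$ follow by inversion and from $e^{-c_\alpha^0}\sim\alpha/2$.
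\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:level}]
Fix $x=c_\alpha^0$. In Model (B), rescale time by $\Delta$ and let $\Delta\to0$. Under $\PP$,
\[
\xi_t=-\delta\sqrt\Delta\,X_{t-1}\epsilon_t+\delta\sqrt{\Delta/2}\,(\epsilon_t^2-1)+O(\Delta),
\]
with conditional mean $-\frac12\delta^2\Delta(1+X_{t-1}^2)+O(\Delta^{3/2})$. The errors are in every $L^p$, locally uniformly in $X_{t-1}$. Locally uniform convergence of the drift and covariance, with negligible jumps, implies weak convergence of a Markov chain to the corresponding well-posed diffusion \citep[Section 7.4]{ethier}. On bounded intervals before the change, the limit is
\[
dX=-X\,dt+dB,\qquad dS=-\delta X\,dB+\delta\,d\tilde B-\tfrac12\delta^2V\,dt,\qquad V=1+X^2,
\]
where $X$ is stationary and $B,\tilde B$ are independent Brownian motions. After the change, the two drifts become $-(1+\delta)X$ and $+\frac12\delta^2V$.

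After the change, $-S$ is a time-changed Brownian motion with drift $-1/2$. Its supremum is standard exponential and independent of the past. Put $U_t=\sup_{s\le t}(S_t-S_s)$ for the pre-change diffusion. The portmanteau theorem gives
\[
\liminf_{\Delta\to0}\pi(x)\ge1-(1-e^{-x})\PP(U_0\le x).
\]
It remains to show that $\PP(U_0>x)>e^{-x}$ for small $\delta$.

The pair $(X,U)$ is stationary, and $dU=dS+d\Lambda$, where $\Lambda$ increases only when $U=0$. The mean rate of $\Lambda$ is $\frac12\delta^2\E V=\frac34\delta^2$. Let $g$ be smooth, zero near $0$ and constant near infinity, and put $\bar g=\int_0^\infty g(u)e^{-u}du$. Define $F$ by $F'(u)=\int_0^\infty g(u+w)e^{-w}dw$, so that $F''-F'=-g$. Applying It\^o's formula to $F(U)$ and to $X^2g(U)$ and taking expectations, we obtain
\begin{align}
\E[(1+X^2)g(U)]&=\tfrac32\bar g,\label{ito1}\\
\E[(1-2X^2)g(U)]&=2\delta\,\E[X^2g'(U)]-\tfrac12\delta^2\,\E[X^2V(g''-g')(U)].\label{ito2}
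\end{align}

Choose $g(u)=g_0((u-x)/\delta^2)$, where $g_0$ is smooth and increases from $0$ at $0$ to $1$ at $1$. We claim that, for every polynomial $P$ and $j\ge1$,
\begin{equation}\label{smoothB}
\E[P(X)g^{(j)}(U)]=O(\delta^{-j/4}).
\end{equation}
Take $t=\delta^{-3/2}$. In every $L^p$, $\max_{0\le s\le t}|S_s-S_0|=O(\delta^{1/4})$. When this maximum is below $x/4$, the variables $U_t$ and $U_0+S_t-S_0$ are either equal or both below $x$. We may therefore replace the first by the second in \eqref{smoothB}, at a cost smaller than any power of $\delta$. The second contains the summand $\delta(\tilde B_t-\tilde B_0)\sim N(0,\delta^{1/2})$, which is independent of the other summands and of $X_t$. Integrating by parts $j$ times proves \eqref{smoothB}.

Apply \eqref{ito1} and \eqref{ito2} to $g'$, noting that $\overline{g'}=\bar g$. With \eqref{smoothB}, this gives $\E[X^2g'(U)]=\bar g/2+O(\delta^{1/2})$. Applying them to $g$ then gives $3\E g(U)=3\bar g+\delta\bar g+O(\delta^{3/2})$. Since $\bar g=e^{-x}+O(\delta^2)$,
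\[
\PP(U_0>x)\ge\E g(U)=e^{-x}(1+\delta/3)+O(\delta^{3/2})>e^{-x}
\]
for small $\delta$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:nonstat}]
Cover $\{0,\dots,\tau\}$ by short blocks from the right, so that the $j$-th block ends $j(T+1)$ steps before $\tau$, for $j\ge0$. Shift time so that this block is $\{0,\dots,n\}$ and $\tau$ becomes $t$. By Lemma \ref{l:basic}(a) and \eqref{scales},
\[
\E_{s_i}[\psi(S_{s_i,t}-x)\mid\F_n]\le\psi(S_{s_i,n}-x+j\kappa).
\]
Hence \eqref{union} and \eqref{short} yield
\[
e^x\PP\Big(\max_{0\le s\le\tau}S_{s,\tau}>x\Big)\le C\sum_{i,j\ge0}\min\big\{1,e^{\gamma_0(x-j\kappa-i/6)}\big\}\le C(1+x)^2 .
\]
Ville's inequality handles the positions after $\tau$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:general}]
(a) Put $Z_0=1$ and $Z_t=\max(1,Z_{t-1}e^{\xi_t})=Z_{t-1}e^{\xi_t}+w_t$. Then $0\le w_t\le1$ and $\E Z_n\le n+1$. For $u\ge1$, let $\phi(z)=\min(z,\sqrt{uz})$. We have $\phi(Z_t)=\phi(Z_{t-1}e^{\xi_t})+w_t$ and
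\[
\E[\phi(Z_{t-1}e^{\xi_t})\mid\F_{t-1}]\le\phi(Z_{t-1})-h_t\sqrt{uZ_{t-1}}\,\ind\{Z_{t-1}>u\}.
\]
Summing, and using $\phi(Z_n)\ge\phi(Z_0)$, gives
\begin{equation}\label{hell}
\sqrt u\sum_{t=1}^n\E\big[h_t\sqrt{Z_{t-1}};\,Z_{t-1}>u\big]\le\mathcal W:=\sum_{t=1}^n\E w_t .
\end{equation}
Also $\sqrt{Z_t}\ge(Z_{t-1}e^{\xi_t})^{1/2}+w_t/2$. By \eqref{hell} with $u=16$,
\[
\mathcal W/2\le\E\sqrt{Z_n}+\sum_{t=1}^n\E\big[h_t\sqrt{Z_{t-1}}\big]\le\sqrt{n+1}+4n\E h_1+\mathcal W/4 .
\]
So $\mathcal W\le16n\E h_1+4\sqrt{n+1}$. By stationarity, $\E(h_t;Z_{t-1}>e^x)$ increases to $\E(h_1;U_0>x)$. Taking $u=e^x$ in \eqref{hell}, dividing by $n$ and letting $n\to\infty$ proves the first inequality. The second follows from Markov's inequality and \eqref{reduce}.

(b) Let $\lambda=\frac12\log(\Omega_2/\Omega_1)$. The standardized difference of the conditional means at time $1$ has the form $m=c_0+\sum_{j\ge1}c_j\epsilon_{1-j}$, with variance $\sigma^2=\sum_{j\ge1}c_j^2<\infty$. The location-scale family of $g$ is differentiable in quadratic mean, with non-singular information matrix. As a function of $(m,\lambda)$, its squared Hellinger distance from $g$ is continuous, is positive away from the origin, and tends to one at infinity. Hence $h_1$ lies between two positive multiples of $\min(1,m^2+\lambda^2)$, with factors depending only on $g$.

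Put $s^2=\E m^2$. If $s=0$, the $\xi_t$ are independent and $\pi(x)\le2e^{-x}$. Otherwise, for small $u$, the event $h_1\le u\E h_1$ implies $|m|\le ws$, where $w=C_g\sqrt u$. There are two cases.

If $\sigma<w^{1/3}s$, then $|c_0|\ge s/2$, and Chebyshev's inequality gives $\PP(|m|\le ws)\le Cw^{2/3}$.

If $\sigma\ge w^{1/3}s$, we use the inequality of \cite{stam}: reciprocal Fisher information is superadditive over independent summands. A density is bounded by the square root of its Fisher information, so the density of $m$ is at most $C_g/\sigma$. Again $\PP(|m|\le ws)\le C_gw^{2/3}$.

Thus $\PP(h_1\le u\E h_1)\le C_gu^{1/3}$. Take $u=e^{-3x/4}$ in (a).

(c) In Model (C), $\xi_t=(\theta X_t-\theta^2/2)\ind\{X_{t-1}\le r\}$. On $\{X_0>r\}$, let $s<0$ be the last time with $X_s\le r$. Then $S_{s,0}=\xi_{s+1}>\theta r-\theta^2/2$. Under $\PP$, $\ind\{X_t>r\}$ is a two-state Markov chain, and $\PP(X_0>r)$ is the right side of \eqref{tar}. This proves \eqref{tar}. Choose $r$ large and let $r'\to\infty$.
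\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:est}]
From the same innovations, construct a process that follows the stationary version of model $j$ up to $\tau_j$ and model $j+1$ afterwards. Let $W_k$ be its double-sided walk, and let $\hat W_k$ be the estimated walk computed from the data.

By stability, the two processes differ on $(\tau_{j-1},\tau_{j+1}]$ by at most $O_p(1)\rho^{t-\tau_{j-1}}$, for some $\rho<1$. The effect on the walk is $O_p(1)$ uniformly, and $o_p(1)$ for $k\ge-(\tau_j-\tau_{j-1})/2$. Estimating the parameters changes $\xi_t$ by at most $o_p(1)(1+\sum_{i=0}^p|X_{t-i}|^2)$, uniformly in $t$. The ergodic theorem therefore gives
\[
\max_{k\ne0,\ \tau_j+k\in E_j}|\hat W_k-W_k|/|k|=o_p(1).
\]
It also shows that $W_k/|k|$ tends almost surely to negative constants as $k\to\pm\infty$. Hence both maximizers are $O_p(1)$, and $\max\hat W_k-\sup W_k\to0$ in probability.

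Each $W_k$ is a polynomial in Gaussian variables with $\E_0e^{W_k}=1$. It is therefore either zero or atomless. So $\sup W_k$ has no atom at $x>0$, and the result follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:basic}]
Let $S$ be the log-likelihood ratio of $N(v,GG^\top)$ to $N(0,I)$. Under the first law, Gaussian integration gives
\begin{equation}\label{renyi}
\E e^{-\gamma S}=\exp\Big\{-\gamma D_\gamma-\tfrac12\gamma(1-\gamma)\,v^\top[(1-\gamma)I+\gamma GG^\top]^{-1}v\Big\},
\end{equation}
where $D_\gamma$ is formed from the singular values of $G$. This proves the inequality in (a), with equality when $v=0$. Superadditivity follows by taking $v=0$ on a long window and conditioning on its first part. Monotonicity holds because $\gamma^{-1}\log(1+\gamma u)$ is non-increasing in $\gamma$.

For (b), note that $D_{1/2}(n)=\sum_j\log\cosh(\log\lambda_j)$. So $|\log\lambda_j|\le K+1$ and $\sum_j\log^2\lambda_j\le C_KD_{1/2}(n)$. For a triangular $G$ with positive diagonal, $\log\det G\le\tr(G-I)$. Hence
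\[
\|G-I\|^2\le\sum_j(\lambda_j^2-1-\log\lambda_j^2).
\]
Applying this to $G_n$ and $G_n^{-1}$ gives the first claim. The second follows from $\gamma^{-1}\log(1+\gamma u)\ge u-C\gamma u^2$ for $u>-1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:cell}]
Write $N=N_n$, and let $u$ run over the scalar coordinates belonging to $(l,s]$. Then
\begin{equation}\label{expand}
-S_{l,s}=\tfrac12|m_{(l,s]}|^2-\sum_u(m_uy_u-N_{uu})-\sum_u\{N_{uu}+\log(1-N_{uu})\}.
\end{equation}
Take $l=s_i^-$ and $s\le s_i$. Under $\PP$, the first sum is a martingale with variance at most $A+2(0.01)^2$. Doob's inequality gives $\E\max_s(-S_{l,s})\le A/2+3\sqrt A$.

Start a CUSUM at zero at time $l$. Its value at $s_i$ is $M_i$. As in the proof of Theorem \ref{t:main}, let $r_t$ be the amounts added to keep it non-negative. Its exponential satisfies $Z_t=Z_{t-1}e^{\xi_t}+1-e^{-r_t}$, and $\sum_tr_t=\max_s(-S_{l,s})$. Thus $\E e^{M_i}\le1+\E\sum_tr_t\le A/2+4\sqrt A$.

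Next, $S_{l,s_i}$ is a quadratic polynomial in $y$. Its quadratic part has a matrix of Frobenius norm at most $0.02$, and its mean and linear part are bounded by $C_A$. So $\E e^{\pm4S_{l,s_i}}\le C_A$. Write $M_i=S_{l,s_i}+\max_s(-S_{l,s})$. The Cauchy--Schwarz inequality, together with Doob's inequality for the submartingale $e^{-S_{l,s}}$, gives $\E e^{2M_i}\le C_A$.

Finally, let $\Pi$ be the projection on the times $(s_i,n]$. Under $\PP_{s_i}$ given $\F_0$, the vector $(I-\Pi N)y-\Pi a$ is standard normal. By triangularity, $(I-\Pi N)^{-1}=I+G_n\Pi N$, which has operator norm at most $C_K$. The mean of $y$ is $G_n\Pi a$. For small $\gamma'=\gamma'(K,\eta)$, \eqref{renyi} therefore gives
\[
\E_{s_i}e^{-\gamma'S_{s_i,n}}\le e^{-\gamma'q_i/(2+\eta)}.
\]
Since $\psi(w)^2\le\min(1,e^{-\gamma'w})$, the Cauchy--Schwarz inequality gives the last claim with $\gamma=\gamma'/2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:count}]
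Let $t_0<\dots<t_J$ be the endpoints $s_i$ with $q_i\le u$. Put $v_j=G_na_{(t_j,n]}$ and $d_j=a_{(t_{j-1},t_j]}$. Let $\beta_j$ be the Frobenius norm of the columns of $G_n-I$ for the times $(t_{j-1},t_j]$. Then $\sum_j\beta_j^2\le\beta^2:=\|G_n-I\|^2$.

We have $v_{j-1}=v_j+d_j+(G_n-I)d_j$. By triangularity, $v_j$ and $d_j$ have disjoint supports. Hence
\[
(|v_j|^2+|d_j|^2)^{1/2}\le|v_{j-1}|+\beta_j|d_j| .
\]
Square this and use $2\beta_j|d_j|\sqrt u\le2\beta_j^2u+|d_j|^2/2$. When $\beta_j^2\le1/2$, we obtain
\[
(\tfrac12-\beta_j^2)\min(A,|d_j|^2)\le|v_{j-1}|^2-|v_j|^2+2\beta_j^2u .
\]
This also holds when $\beta_j^2>1/2$, since the left side is then non-positive and the right side is non-negative. Summing over $j$ gives
\[
\sum_j\min(A,|d_j|^2)\le2\beta^2A+(2+4\beta^2)u .
\]
By the construction of the cells, $|d_j|^2>A$ for all but at most $10^4\|N_n\|^2\le C_K$ indices.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:occ}]
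Let $\psi_\gamma(u)=\min(1,e^{-\gamma u})$. By Lemma \ref{l:basic}(a), for $j\ge1$,
\[
\E_s[\psi_\gamma(S_{s,t+j}-z)\mid\F_t]\le\psi_\gamma(S_{s,t}-z)-(1-e^{-\gamma D_\gamma(j)})f(S_{s,t}-z)^\gamma .
\]
This gives the supermartingale property. Summing over $t\ge t_0$ gives, conditionally on $\F_s$,
\begin{equation}\label{occ}
\sum_{t\ge t_0}\E_sf(S_{s,t}-z)^\gamma\le\frac{j}{1-e^{-\gamma D_\gamma(j)}}\,\E_s\psi_\gamma(S_{s,t_0}-z).
\end{equation}
Take $\gamma=1/2$ and $j=T+1$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:renew}]
Condition on $\F_s$, and put $F_t(z)=\E_sf(S_{s,t}-z)$. We first bound an average of $\sum_tF_t$, and then show that $F_t$ varies slowly.

For $\ell>0$,
\[
\int_0^\ell f(u-w)\,dw\le\ind\{u>0\}\psi_\gamma(u-\ell)=f(u)^\gamma+\gamma\int_0^\ell f(u-w)^\gamma dw .
\]
By Lemma \ref{l:basic} and the definition of $n_K$, we have $D_\gamma(n+1)\ge D^*-C_K\gamma$ and $1\le D^*\le C_K$. Apply \eqref{occ} with $j=n+1$. Choosing $\gamma$ small and then $\ell$ large, both depending only on $K$ and $\eta$, we get
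\begin{equation}\label{avg}
\frac1\ell\int_0^\ell\sum_{t\ge s}F_t(z+w)\,dw\le\frac{(\ell^{-1}+\gamma)(n+1)}{1-e^{-\gamma D_\gamma(n+1)}}\le(1+\eta)\frac{n+1}{D^*}.
\end{equation}

Let $t\ge s+k$. On vectors supported by the last $k$ times, $G_{t-s}$ acts as $G_k$. By the min-max principle, it has at least $R$ small singular values. Diagonalizing \eqref{stack} and completing squares, we can write
\[
S_{s,t}=S'-\Theta,\qquad\Theta=\sum_{j=1}^R\omega_j(Z_j-c_j)^2,\qquad\tfrac38\le\omega_j\le\tfrac12,
\]
where $Z$ is standard normal and independent of $S'$. Integrate by parts along the vector field $(Z-c)/(2\Theta)$. This shows that $F_t$ is absolutely continuous, with
\[
F_t'(z)=\E_s[f(S_{s,t}-z)H],\qquad H=\frac{\langle Z,Z-c\rangle-R+2}{2\Theta}.
\]
For fixed $p$ and large $R$, the numerator of $H$ has $L^{2p}$ norm at most $C_p(R+|c|^2)^{1/2}$. The variable $1/\Theta$ has $L^{2p}$ norm at most $C_p/(R+|c|^2)$. To see the latter, represent $|Z-c|^2$ as $(Z_1-|c|)^2+\chi^2_{R-1}$ and split according to whether $Z_1\le|c|/2$. Hence $\|H\|_{L^p}\le C_pR^{-1/2}$.

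Since $0\le f\le1$, H\"older's inequality gives $|F_t'|\le C_pR^{-1/2}F_t^{1-1/p}$. So $F_t^{1/p}$ is Lipschitz with constant $C_pR^{-1/2}$. Taking $p=240$, we obtain
\begin{equation}\label{flat}
F_t(z)\le(1+\eta)F_t(z+w)+C_{K,\eta}\,x^{-2},\qquad0\le w\le\ell .
\end{equation}

Put $t_0=s+\lceil2x/\kappa\rceil(T+1)$. By Lemmas \ref{l:basic} and \ref{l:occ} and \eqref{scales}, $\sum_{t\ge t_0}F_t(z)\le C(T+1)e^{-x/2}$. For $s+k\le t<t_0$, use \eqref{flat} and \eqref{avg}. Altogether,
\[
\sum_{t\ge s+k}F_t(z)\le(1+\eta)^2\frac{n+1}{D^*}+C_{K,\eta}\frac{T+1}x .
\]
Since $T\le n$ and $D^*\le C_K$, the lemma follows after decreasing $\eta$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:one}]
Condition on $\F_0$. By \eqref{short} and the supermartingale property, the cells with $i>6x$ contribute at most $C$ to \eqref{union}.

Consider another cell, and write $S=S_{s_i,t}$. The integrand in \eqref{union} is at most $1/x$ when $S>x+\log x$. When $S<x-\log x$, it vanishes unless $M_i>\log x$. Since $\E e^{2M_i}\le C$, the contribution of the cell is at most
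\begin{equation}\label{near}
C/x+C\,\PP_{s_i}(|S-x|\le\log x)^{1/2}.
\end{equation}
We use the inequality of \cite{cw}: if $Q$ is a non-zero polynomial of degree at most two in standard Gaussian variables, then $\PP(|Q|\le u)\le C(u/\|Q\|_{L^2})^{1/2}$. Call the cell \emph{exceptional} if $\E_{s_i}(S-x)^2<x^{1/2}$. By \eqref{near}, the other cells with $i\le6x$ contribute at most $Cx^{15/16}(\log x)^{1/4}$ in total. It remains to show that at most $Cx^{1/2}$ cells are exceptional.

Let $\mu_s$ and $\sigma_s$ be the mean and standard deviation of $S_{s,t}$ under $\PP_s$. By \eqref{stack},
\[
S_{s,t}=\E_s(S_{s,t}\mid\F_s)+\langle g,e\rangle+\tfrac12(e^\top He-\tr H),\qquad H=G_{t-s}^\top G_{t-s}-I .
\]
Here $g$ is $\F_s$-measurable, and $\E|g|^2+\frac12\|H\|^2\le\sigma_s^2$.

Let $s<s'\le n$, and let $\tilde g,\tilde e,\tilde H,\tilde a$ be the restrictions to the times $(s,s']$. Given $\F_{s'}$, the measures $\PP_s$ and $\PP_{s'}$ agree. Taking the expectation of the last display under $\PP_{s'}$ therefore gives
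\[
\E S_{s,s'}+\mu_{s'}=\mu_s+\E\langle\tilde g,\tilde e\rangle+\tfrac12\E(\tilde e^\top\tilde H\tilde e-\tr\tilde H).
\]
Under $\PP$ we have $e=y-N_ny-a$, with $\|N_n\|\le0.01$. So $|\E\langle\tilde g,\tilde e\rangle|\le\sigma_s(|\tilde a|+0.01)$. Moreover, $\tilde e$ has mean $-\tilde a$, and its covariance matrix is within $0.03$ of $I$ in Frobenius norm. Since $\|G_n-I\|\le0.01$, we have $\tilde a^\top\tilde H\tilde a\ge(0.99^2-1)|\tilde a|^2$. By \eqref{expand}, $\E S_{s,s'}\le-|\tilde a|^2/2$. Combining these bounds,
\[
\mu_{s'}-\mu_s\ge\tfrac14|\tilde a|^2-\sigma_s(|\tilde a|+1).
\]

Take $s$ and $s'$ to be the first and last exceptional endpoints. Then $\sigma_s\le x^{1/4}$ and $\mu_{s'}-\mu_s\le2x^{1/4}$, so $|\tilde a|^2\le Cx^{1/2}$. There are at most $1+|\tilde a|^2$ endpoints in $[s,s']$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:few}]
Split $\{0,\dots,k-1\}$ into $L$ short blocks. Form the cells of each block conditionally on the past of that block, and let $i$ range over all the cells. By a union bound, a change of measure and Lemma \ref{l:occ}, the quantity in the lemma is at most
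\begin{equation}\label{few}
\frac CL\,\E\sum_ie^{M_i}\,\E_{s_i}[\psi(S_{s_i,k}-x)\mid\F_{s_i}].
\end{equation}
In each block, discard the cells with index above $6x$. By \eqref{short}, this changes \eqref{few} by at most $C$. At most $CLx$ cells remain.

Fix $s$, and stack over $(s,k]$. The identity $2|y|^2+2|e|^2-|m|^2=|y+e|^2$ gives
\[
\E_s\big[e^{-S_{s,k}/2+|m|^2/8}\mid\F_s\big]=\prod_u\frac{2\sqrt{G_{uu}}}{1+G_{uu}}\le1 .
\]
So the part of $\E_s[\psi(S_{s,k}-x)\mid\F_s]$ coming from $|m|^2>12x$ is at most $e^{-x}$. Next, $m=v+(G-I)e$ and $Gm=v+(G-I)y$. Given $\F_s$, the law of $|m|$ under $\PP_s$ is therefore the law of $|V_s|$ under $\PP$, where $V_s=G_km_{(s,k]}$. Hence
\[
\E_s[\psi(S_{s,k}-x)\mid\F_s]\le\PP(|V_s|^2\le12x\mid\F_s)+e^{-x}.
\]
Let $\nu$ count the remaining endpoints with $|V_{s_i}|^2\le12x$. Since $\E(e^{M_i};e^{M_i}>R)\le C/R$, the expression \eqref{few} is at most
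\begin{equation}\label{few2}
C(1+x/R+R\,\E\nu/L).
\end{equation}

Among the counted endpoints, let $t_0$ be the first. Let $t_j$ be the first one after $t_{j-1}$ for which $d_j=m_{(t_{j-1},t_j]}$ has $|d_j|^2>384x$. Suppose that this produces $t_0,\dots,t_J$. The $d_j$ are orthogonal, and
\[
|G_kd_j|^2=|V_{t_{j-1}}-V_{t_j}|^2\le48x .
\]
Let $P$ be the projection on the right singular vectors of $G_k$ with small singular values. Then $|(I-P)d_j|^2\le192x<|d_j|^2/2$. Consequently,
\[
J/2\le\sum_j|Pd_j|^2/|d_j|^2\le\tr P\le R-1 .
\]
The counted endpoints thus lie in at most $2R$ disjoint intervals, on each of which $m$ has squared norm at most $384x$.

Intersecting these intervals with the short blocks gives at most $2R+L$ pieces. Within a block, $a=m-N_Ty$ has squared norm above one between any two endpoints, and $\E|N_Ty|^2\le1$. It follows that $\E\nu\le C(Rx+L)$. Substituting in \eqref{few2} gives $C(x/R+R^2x/L+R)\le Cx^{59/60}$.
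\end{proof}

\end{document}
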